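# Clayton-like spatial copulas in the plane with a non-integer asymmetry parameter: exponential and separable Matérn correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Clayton random field of Bevilacqua, Alvarado and Caamaño-Carrillo is built from sums of squared Gaussian fields, so its asymmetry parameter $\nu$ is an integer. Its bivariate copulas, which are all that pairwise likelihood uses, make sense for every $\nu>0$. We ask whether they still belong to a random field.

In the plane, with an exponential correlation in any norm, we prove that they do for every real $\nu\ge1$. The field is strictly stationary, is isotropic for the Euclidean norm, and has the Clayton distribution on every collinear set of sites. It comes from a continuous gamma random field whose restriction to each straight line is a Cox–Ingersoll–Ross process. Existence extends to $\nu\ge2p-1$ for mixtures of $p$ exponential correlations, and for products of two Matérn correlations with smoothness $p_1-1/2$ and $p_2-1/2$, where $p=p_1p_2$. For the separable exponential model, the Clayton distribution can be prescribed on all monotone sets of sites if and only if $\nu\ge1$. As an application, we show that pairwise likelihood estimates a real $\nu\ge 1$ consistently on a growing grid, for the exponential model with uniform marginals.

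## 1. Introduction

Copulas allow a geostatistical model to combine arbitrary marginal distributions with non-Gaussian dependence. However, a family of bivariate copulas indexed by the lag is a spatial model only if some random field has these copulas. The review [8] discusses this consistency requirement in detail.

Bevilacqua, Alvarado and Caamaño-Carrillo [4] met the requirement by an explicit construction. Let $G_\nu$ be half the sum of the squares of $\nu$ independent standard Gaussian fields with correlation $\rho(\boldsymbol h)$, and let $G_2$ be an independent field of the same kind. Their Clayton random field is

$$
U_\nu(\boldsymbol s)=\left\{\frac{G_\nu(\boldsymbol s)}{G_\nu(\boldsymbol s)+G_2(\boldsymbol s)}\right\}^{\nu/2}. \tag{1}
$$

Its marginals are uniform. Writing $r=\rho^2(\boldsymbol h)$, two sites at lag $\boldsymbol h$ have the copula density

$$
c_{\nu,r}(u,u')=(1-r)^{\nu/2+1}F_4\left(\tfrac\nu2+1,\tfrac\nu2+1;\tfrac\nu2,1;\ r(uu')^{2/\nu},\ r(1-u^{2/\nu})(1-u'^{\,2/\nu})\right), \tag{2}
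$$

where $F_4$ is the fourth Appell function. The dependence is reflection symmetric for $\nu=2$, and the two kinds of asymmetry occur on either side of this value. One kind is therefore represented by the single model $\nu=1$. It is noted in [4] that (2) is a density for all $\nu>0$. Since existence of the field is guaranteed only for integers, $\nu$ is kept fixed there, and rounding an estimate is suggested as an alternative. The gamma fields of [5] carry the same restriction.

The usual way to remove it is to extend the multivariate gamma distribution of Krishnamoorthy and Parthasarathy [12], with Laplace transform $\det(I+RT)^{-\nu/2}$, to real $\nu$. All $\nu>0$ are allowed exactly when the criterion of Griffiths [10] and Bapat [3] holds. For a correlation matrix $R$ with positive entries, it requires that $R^{-1}$ have no positive off-diagonal entry. The exponential correlation satisfies this on the line but not in the plane. Indeed, for unit range and a square of side $\varepsilon\to0$, the entry for two opposite corners is asymptotic to $(2-\sqrt2)/(8\varepsilon)$.

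For $n$ sites and arbitrary $R$, Royen [17] proved existence when $\nu>\lfloor(n-1)/2\rfloor$. This bound grows with $n$ and yields no random field. It follows from a theorem of Brändén [7], based on work of Scott and Sokal [18], that no non-integer $\nu$ is allowed for all $R$. Substitution models [9] carry a gamma process from the line to the plane for any shape, but their pairs follow mixtures of the required bivariate distributions.

The pairwise inference of [4] does not need the full multivariate gamma distribution. This leads to a question that, to our knowledge, has not been studied: *for non-integer $\nu$, is there a random field in the plane whose bivariate copulas are exactly (2)?*

We give a positive answer for exponential correlations and every $\nu\ge1$, which fills all the gaps between the values allowed in [4]. For larger $\nu$, we also cover finite mixtures of exponentials and separable half-integer Matérn models. The construction prescribes the joint distribution on every collinear set of sites, and on every monotone set in the separable case. For the separable exponential model we show that this stronger property fails for all $\nu<1$. The compactly supported correlation used in the numerical examples of [4] is not covered.

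Two earlier ideas are combined. The first is Royen's use of the noncentral Wishart distribution [17], which provides a gamma distribution on four sites when $\nu>1$. The second is to grow a planar field one corner at a time while preserving a Markov chain along a moving front. This goes back to Pickard [15] on the square lattice. Finite-state fields with Markov line sections were built by Switzer [19] and by Arak and Surgailis [1]; see [20] for consistent fields on a fixed line tessellation. Our contribution is to show that the four-site distribution fits such a scheme in all directions at once, so that a bound on $\nu$ for four sites suffices for the whole plane.

Section 2 constructs the gamma random field. Section 3 derives the Clayton and beta fields and establishes the lower bound. Section 4 treats estimation, and Section 5 lists what remains open. Proofs are collected in the Appendix.

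## 2. A random field with gamma marginals

Let $\Sigma$ be a $kp\times kp$ covariance matrix. We say that random positive semidefinite $p\times p$ matrices $W_1,\dots,W_k$ have the distribution $\mathcal G_p(\nu,\Sigma)$ if

$$
\mathrm E\exp\Big\{-\sum_{i=1}^k\mathrm{tr}(T_iW_i)\Big\}=\det\{I+\Sigma\,\mathrm{diag}(T_1,\dots,T_k)\}^{-\nu/2} \tag{3}
$$

for all positive semidefinite $T_1,\dots,T_k$. For integer $\nu$, one may take $W_i=\frac12\sum_{l=1}^\nu Z_i^{(l)}Z_i^{(l)\top}$, where the vectors $(Z_1^{(l)},\dots,Z_k^{(l)})$ are independent $\mathcal N(0,\Sigma)$. For other $\nu$ the distribution need not exist. When it does, every subfamily has the distribution given by the corresponding submatrix of $\Sigma$. We write $\mathcal G$ for $\mathcal G_1$. The case $p=1$, $k=2$ is Kibble's distribution [11].

We use the following fact about the noncentral Wishart distribution [13, 14]. Let $V$ be a positive definite and $\Delta$ a positive semidefinite $q\times q$ matrix. For every real $\nu>q-1$, the function

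$$
T\mapsto\det(I+VT)^{-\nu/2}\exp\left[-\mathrm{tr}\{T(I+VT)^{-1}\Delta\}\right] \tag{4}
$$

is the Laplace transform of a probability distribution with a strictly positive density on the cone of positive definite matrices.

### 2.1. Matrix-valued fields on line arrangements

Let $\mathcal L$ be a nonempty finite family of lines, no three of which meet at a point. It divides the plane into open *cells*, *edges* and *crossings*. A *direct path* is a sequence of cells in which consecutive cells share an edge and these edges lie on distinct lines.

A *transversal* is a polygonal curve that avoids the crossings and has the following form. In suitable Cartesian coordinates it is a graph $y=\gamma(x)$, $x\in\mathbb R$, and $y-\gamma(x)$ maps each line of $\mathcal L$ bijectively onto $\mathbb R$. The cells met by a transversal form a direct path. We need two examples, both assumed to avoid the crossings:

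- a straight line that is parallel to no member of $\mathcal L$;
- when the members of $\mathcal L$ are parallel to the axes, a polygonal curve with finitely many pieces, unbounded at both ends, whose slopes are finite and either all positive or all negative.

The next theorem transfers a Gaussian model on the cells to non-integer $\nu$. The bound on $\nu$ does not depend on the number of lines.

**Theorem 1.** *Attach jointly Gaussian centered vectors $Z(C)\in\mathbb R^p$ to the cells of $\mathcal L$, and suppose that:*

*(a) their joint covariance matrix is positive definite on the two cells along any edge and on the four cells around any crossing;*

*(b) they form a Markov chain along every direct path.*

*Then, for every real $\nu>2p-1$, there are random positive definite $p\times p$ matrices $W(C)$ with the following property. For every transversal, the matrices in the cells that it meets have the distribution $\mathcal G_p(\nu,\Sigma)$, where $\Sigma$ is the covariance matrix of the vectors $Z(C)$ in those cells.*

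The proof gives the joint density explicitly, with one factor for each edge and one for each crossing. It also gives a sampling scheme. One draws a Markov chain along a transversal and then adds one cell at each crossing, conditionally on the other three.

### 2.2. Gamma random fields in the plane

We consider two classes of underlying correlation functions on $\mathbb R^2$.

**(A)** $\rho(\boldsymbol h)=\sum_{j=1}^pa_j\exp(-\|\boldsymbol h\|_j)$, where $a_j>0$, $\sum_ja_j=1$, and $\|\cdot\|_1,\dots,\|\cdot\|_p$ denote arbitrary norms.

**(B)** $\rho(\boldsymbol h)=\rho_1(h_1)\rho_2(h_2)$, where $\rho_i$ is a Matérn correlation on the line with any range and smoothness $p_i-1/2$, $p_i\in\{1,2,\dots\}$. Here we set $p=p_1p_2$.

A finite set of sites is *monotone* if it can be ordered so that each coordinate is nondecreasing or nonincreasing. We call a set *aligned* if it is collinear in case (A), or monotone in case (B). Collinear sets, and in particular all pairs, are aligned in both cases. For any finite set of sites, $R$ denotes the matrix with entries $\rho(\boldsymbol s_i-\boldsymbol s_j)$.

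**Theorem 2.** *Let $\rho$ be of type (A) or (B). Let $\nu$ be a positive integer or a real number with $\nu\ge2p-1$. There is a strictly stationary random field $G_\nu$ on $\mathbb R^2$, with continuous nonnegative sample paths, that has the distribution $\mathcal G(\nu,R)$ on every aligned set. In case (A), if all the norms are multiples of the Euclidean norm, the field can be chosen isotropic.*

For $\rho(\boldsymbol h)=\exp(-\|\boldsymbol h\|/b)$, the condition is simply $\nu\ge1$, and the restriction of $G_\nu$ to every straight line is a stationary Cox–Ingersoll–Ross process. Class (B) contains smoother examples. The covariance of $G_\nu$ is $(\nu/2)\rho^2$, so two Matérn factors of smoothness $3/2$ give a mean-square differentiable gamma field for every real $\nu\ge7$.

A nugget effect $\tau^2\in(0,1)$ can be added without changing the range of $\nu$. Given $G_\nu$, draw the new values independently from (4) with $q=1$, $V=\tau^2$ and $\Delta=(1-\tau^2)G_\nu(\boldsymbol s)$. Substitution in (3) gives the distribution $\mathcal G\{\nu,(1-\tau^2)R+\tau^2I\}$ on aligned sets.

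## 3. Clayton random fields with a real asymmetry parameter

Whenever $\mathcal G(\nu,R)$ exists, we define the *Clayton distribution* $\mathcal C(\nu,R)$ by applying (1) coordinatewise to independent vectors with distributions $\mathcal G(\nu,R)$ and $\mathcal G(2,R)$. For integer $\nu$, these are the finite-dimensional distributions of the field in [4].

**Theorem 3.** *Let $\rho$ and $\nu$ be as in Theorem 2. There is a strictly stationary random field $U_\nu$ on $\mathbb R^2$, with uniform marginals, that has the distribution $\mathcal C(\nu,R)$ on every aligned set. In particular, every pair of distinct sites has the copula density (2).*

*If $\alpha$ also satisfies the condition imposed on $\nu$, there is a strictly stationary field with $\mathrm{Beta}(\nu/2,\alpha/2)$ marginals whose bivariate density, relative to the product of the marginals, is*

$$
(1-r)^\kappa F_4\left\{\kappa,\kappa;\tfrac\nu2,\tfrac\alpha2;\ ryy',\ r(1-y)(1-y')\right\},\qquad\kappa=\frac{\nu+\alpha}2. \tag{5}
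$$

*Both fields can be chosen isotropic under the last condition of Theorem 2.*

Thus the auxiliary beta field of [4] extends as well. Arbitrary marginals, including those of a beta regression model, are obtained by applying a quantile function to $U_\nu$. Correlation functions, rank correlations and all other bivariate quantities are those computed from (2).

### 3.1. The lower bound on the asymmetry parameter

Consider the separable exponential model

$$
\rho(\boldsymbol h)=\exp(-|h_1|/b_1-|h_2|/b_2),\qquad b_1,b_2>0. \tag{6}
$$

Along a monotone set the underlying Gaussian field is a scalar Markov chain. By Lemma 1 in the Appendix, $\mathcal C(\nu,R)$ then exists on each such set for every $\nu>0$. The next theorem determines when these distributions are compatible with each other.

**Theorem 4.** *Let $\rho$ be given by (6) and let $\nu>0$. A random field on $\mathbb R^2$ with the distribution $\mathcal C(\nu,R)$ on every monotone set exists if and only if $\nu\ge1$.*

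By (1), the same equivalence holds for gamma fields. The obstruction is already present on the boundary of one small rectangle. There, nonnegativity of a conditional variance forces the Bakry–Émery condition $\Gamma_2\ge0$ [2] for the Laguerre operator, and this condition fails when $\nu<1$.

## 4. Application to pairwise likelihood estimation

For exponential correlations, Theorem 3 allows $\nu$ to be treated as a continuous parameter in $[1,\infty)$. The distributions along lines are enough to justify its estimation from one realization.

Let $\rho(\boldsymbol h)=\exp(-\|\boldsymbol h\|/b)$ for a known norm, and suppose that the field $U$ of Theorem 3 is observed on $\{1,\dots,n\}^2$. For $\boldsymbol\theta=(\nu,b)$, let

$$
pl_n(\boldsymbol\theta)=\sum\ln c_{\nu,\rho^2(\boldsymbol s-\boldsymbol s')}\{U(\boldsymbol s),U(\boldsymbol s')\},
$$

where the sum runs over pairs of horizontal or vertical neighbors.

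**Corollary 1.** *Suppose that the true parameter lies in a compact set $\Theta\subset[1,\infty)\times(0,\infty)$. Then any measurable maximizer of $pl_n$ over $\Theta$ converges to it in probability as $n\to\infty$.*

## 5. Concluding remarks

For exponential correlations in the plane, the bivariate copulas of [4] belong to a stationary random field for every real $\nu\ge1$. No rounding of an estimate in this range is needed to obtain a valid model.

The construction does not prescribe the distribution of sets that are not aligned, and we make no claim of uniqueness. For the isotropic exponential model and for class (B), Theorem 1 gives a vector with exactly the required aligned distributions on any finite set of sites, using finitely many draws. The stationary field is obtained by a compactness argument, so that vector need not be one of its marginals.

Our proofs leave several cases undecided. They do not cover compactly supported correlations or dimensions above two, and we do not know whether the bound $2p-1$ can be lowered for $p>1$. Theorem 4 concerns the separable model and all its monotone sets. It does not exclude a field with $\nu<1$ for the isotropic model, or one for which only the bivariate copulas are prescribed.

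## Appendix

### A preliminary lemma

**Lemma 1.** *Let $Z_0,\dots,Z_k$ be a centered Gaussian Markov chain in $\mathbb R^q$ with joint covariance matrix $\Sigma$. Suppose that $Z_0$ and each pair $(Z_{i-1},Z_i)$ are nondegenerate. If $\nu>q-1$, then $\mathcal G_q(\nu,\Sigma)$ exists. It is the distribution of a Markov chain with strictly positive initial and transition densities on the positive definite cone.*

*Proof.* Write $Z_i=A_iZ_{i-1}+\varepsilon_i$, where $\varepsilon_i$ is independent of the past and has positive definite covariance $V_i$. Let $V_0$ be the covariance of $Z_0$. Draw $W_0$ from (4) with $V=V_0$ and $\Delta=0$. Given the past, draw $W_i$ from (4) with $V=V_i$ and $\Delta=A_iW_{i-1}A_i^\top$.

The conditional Laplace transform of $W_i$ at $T$ is

$$
\det(I+V_iT)^{-\nu/2}\exp\{-\mathrm{tr}(T'W_{i-1})\},\qquad T'=A_i^\top T(I+V_iT)^{-1}A_i.
$$

The matrix $T'$ is positive semidefinite and does not depend on $\nu$. Integrating out $W_k,\dots,W_0$ in turn, we find that the joint transform has the form $D(T_0,\dots,T_k)^{-\nu/2}$, with $D>0$ not depending on $\nu$.

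For the integer $\nu=q$, the matrices $\frac12\sum_lZ_i^{(l)}Z_i^{(l)\top}$ have these same conditional transforms. Hence $D$ is the determinant in (3). ∎

### Proof of Theorem 1

For a cell $C$, let $\pi_C$ be the distribution $\mathcal G_p$ associated with $Z(C)$. It is equivalent to Lebesgue measure on the positive definite cone. All densities below are taken with respect to products of the $\pi_C$.

*Edges.* By (a) and Lemma 1, the distribution $\mathcal G_p$ associated with the two cells along an edge $e$ has a strictly positive density $k_e$. Consider a direct path through the edges $e_1,\dots,e_m$. By (b) and Lemma 1, its distribution $\mathcal G_p$ is that of a Markov chain whose consecutive pairs have the densities $k_{e_i}$. Its density is therefore

$$
k_{e_1}k_{e_2}\cdots k_{e_m}. \tag{7}
$$

*Crossings.* Let $C_1,\dots,C_4$ be the cells around a crossing $v$, in cyclic order, with edge factors $k_{12},k_{23},k_{34},k_{41}$. Apply Lemma 1 with $q=2p$ to the two-term chain

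$$
\big(Z(C_1),Z(C_2)\big),\qquad\big(Z(C_3),Z(C_4)\big).
$$

This is allowed by (a) and by $\nu>2p-1$. Keep the two diagonal $p\times p$ blocks of each of the resulting matrices. Taking block diagonal arguments in (3) shows that these four blocks have the distribution $\mathcal G_p$ associated with the four cells. This distribution has a density $g_v$, and we define

$$
m_v=\frac{g_v}{k_{12}k_{23}k_{34}k_{41}}.
$$

The cells $C_1,C_2,C_3$ form a direct path. By (7), integrating $g_v$ over its fourth variable gives $k_{12}k_{23}$. Thus

$$
\int k_{34}\,k_{41}\,m_v\ \pi_{C_4}(dw_4)=1\qquad\text{for almost every }(w_1,w_2,w_3). \tag{8}
$$

Any three of the four cells form a direct path, so the analogous identity holds for each cell around $v$.

*The joint density.* Define

$$
f=\prod_ek_e\prod_vm_v,
$$

where the products run over all edges and all crossings. This function does not depend on a choice of direction. We compute its marginal along an arbitrary transversal $\Gamma$.

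Put $t=y-\gamma(x)$, so that $\Gamma=\{t=0\}$. In the coordinates $(x,t)$, each line of $\mathcal L$ is the graph of a continuous function of $t$. Two such graphs meet at most once, and they cross when they meet.

Move a level curve of $t$ away from $\Gamma$, on either side. The cells and edges that it meets change only when it passes a crossing $v$. At that moment one new cell $C(v)$ appears, together with the two edges of $C(v)$ that end at $v$. The cell $C(v)$ lies in the wedge between the two half-lines that leave $v$ away from $\Gamma$. Hence every point of its closure other than $v$ has a larger value of $|t|$ than $v$.

In this way, each cell and each edge not met by $\Gamma$ is assigned to exactly one crossing. Let $\phi_v$ be the product of $m_v$ and the two edge factors assigned to $v$. Then

$$
f=\prod_{e:\,e\cap\Gamma\ne\emptyset}k_e\ \prod_v\phi_v.
$$

The variable of $C(v)$ does not occur in the first product. It occurs in $\phi_{v'}$ only if $v'$ belongs to the closure of $C(v)$, that is, only if $v'=v$ or $|t(v')|>|t(v)|$.

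Integrate out the variables of the cells $C(v)$ in order of decreasing $|t(v)|$, breaking ties arbitrarily. By (8), each integration removes the factor $\phi_v$. What remains is the density (7) of the direct path along $\Gamma$.

Since a transversal exists, $f$ is a probability density. Since $\Gamma$ was arbitrary, $f$ has the stated marginals. ∎

### Proof of Theorem 2

For integer $\nu$, the Gaussian construction has all the stated properties. We may therefore assume that $\nu>2p-1$.

*Step 1: a finite set of sites.* Let $S$ be finite, with at least two points. We construct variables $G(\boldsymbol s)$, $\boldsymbol s\in S$, with the required distribution on every aligned subset.

Consider case (A). Every centrally symmetric convex body in the plane is a zonoid [6]. Equivalently, each norm has a representation

$$
\|\boldsymbol h\|_j=\int|\langle\boldsymbol h,\boldsymbol u\rangle|\,\sigma_j(d\boldsymbol u)
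$$

with a finite measure $\sigma_j$ on the unit circle. Give the lines $\{\boldsymbol x:\langle\boldsymbol x,\boldsymbol u\rangle=z\}$ the measure $\mu_j$ induced by $\sigma_j(d\boldsymbol u)\,dz$. The lines through a fixed point form a null set, and those separating $\boldsymbol s$ from $\boldsymbol s'$ have measure $\|\boldsymbol s-\boldsymbol s'\|_j$.

The lines that avoid $S$ and split it into two nonempty parts fall into finitely many open classes, according to the split. Choose one line $\ell$ from each class, with no three concurrent, and let $\lambda_j(\ell)$ be the $\mu_j$-measure of its class. Then

$$
\sum_{\ell\text{ separates }\boldsymbol s,\boldsymbol s'}\lambda_j(\ell)=\|\boldsymbol s-\boldsymbol s'\|_j,\qquad\boldsymbol s,\boldsymbol s'\in S.
$$

Assume for now that all these weights are positive, as they are for Euclidean norms. Let $Z$ have independent coordinates, with

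$$
\mathrm{cov}\{Z_j(C),Z_j(C')\}=\prod_{\ell\text{ separates }C,C'}e^{-\lambda_j(\ell)}.
$$

This is a product of covariance functions, one for each line. It is multiplicative along direct paths, which gives (b). At an edge, the covariance matrix of $Z_j$ is a nonsingular $2\times2$ correlation matrix. At a crossing, it is the Kronecker product of two such matrices. This gives (a). Put $\boldsymbol\xi=(\sqrt{a_1},\dots,\sqrt{a_p})^\top$.

Now consider case (B). A Matérn process with smoothness $p_i-1/2$, together with its first $p_i-1$ derivatives, is a Gaussian Markov process in $\mathbb R^{p_i}$ [16, Appendix B]. Its values at two distinct times are jointly nondegenerate, because the spectral density is positive. Let $K_i$ be its matrix covariance function, and let $Z(\boldsymbol s)$ have covariance

$$
K(\boldsymbol s,\boldsymbol s')=K_1(s_1,s_1')\otimes K_2(s_2,s_2').
$$

Place a vertical line between any two consecutive distinct first coordinates of the sites, and horizontal lines likewise. Each cell contains exactly one point of the grid spanned by $S$. Attach the value of $Z$ at that point to the cell.

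Condition (a) holds because Kronecker products of positive definite matrices are positive definite. A Gaussian sequence is Markov if

$$
K(\boldsymbol s,\boldsymbol s'')=K(\boldsymbol s,\boldsymbol s')K(\boldsymbol s',\boldsymbol s')^{-1}K(\boldsymbol s',\boldsymbol s'')
$$

for every ordered triple. This identity holds for $K_1$ and $K_2$ when the middle argument lies between the other two. Hence it holds for $K$ along monotone sequences. Direct paths are monotone, which gives (b). Let $\boldsymbol\xi$ be the first coordinate vector of $\mathbb R^p$.

In both cases, let $C_{\boldsymbol s}$ be the cell containing $\boldsymbol s$. The variables $\boldsymbol\xi^\top Z(C_{\boldsymbol s})$ have correlation $\rho$ and unit variance. Apply Theorem 1 and set

$$
G(\boldsymbol s)=\boldsymbol\xi^\top W(C_{\boldsymbol s})\boldsymbol\xi.
$$

Since cells are open, the cells of any aligned subset are met by one transversal. In case (A), perturb the line through the sites slightly. In case (B), perturb the sites into a strictly monotone sequence, join them by segments, and extend the curve by two half-lines. In each case the crossings can be avoided.

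Take $T_i=t_i\boldsymbol\xi\boldsymbol\xi^\top$ in (3). The identity $\det(I+AB)=\det(I+BA)$ reduces the transform to $\det\{I+R\,\mathrm{diag}(t_i)\}^{-\nu/2}$, as required.

If some weight in case (A) is zero, add $\varepsilon>0$ to all weights and let $\varepsilon\to0$. The one-dimensional marginals do not depend on $\varepsilon$, so the distributions are tight. Any weak limit has the required Laplace transforms on aligned subsets.

*Step 2: a continuous field.* Apply Step 1 to finite sets increasing to $\mathbb Q^2$. Tightness and a diagonal argument give a field on $\mathbb Q^2$ with the required distribution on every aligned set.

For two sites, the transform (3) is $\{1+t+t'+(1-r)tt'\}^{-\nu/2}$. Hence $G(\boldsymbol s)-G(\boldsymbol s')$ has characteristic function $\{1+(1-r)u^2\}^{-\nu/2}$. It is distributed as $\sqrt{1-r}$ times a fixed variable with finite moments of all orders. In both classes $1-\rho^2(\boldsymbol h)=O(|\boldsymbol h|)$, so

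$$
\mathrm E|G(\boldsymbol s)-G(\boldsymbol s')|^{6}\le M\,|\boldsymbol s-\boldsymbol s'|^{3}, \tag{9}
$$

where $M$ depends only on $\nu$ and $\rho$.

By the Kolmogorov–Chentsov theorem, $G$ extends to a continuous nonnegative field on $\mathbb R^2$. Every aligned set is a limit of aligned sets of rational points. Continuity therefore gives the required distribution on all aligned sets.

*Step 3: stationarity and isotropy.* Let $\mathcal P$ be the set of probability measures on $C(\mathbb R^2)$, with locally uniform convergence, that have the required distribution on all aligned sets. It is convex and weakly closed, and it is nonempty by Step 2. By (9) and the fixed marginals, it is tight and hence compact.

Translations act on $\mathcal P$ as commuting continuous affine maps. The Markov–Kakutani theorem gives a common fixed point, which is a stationary distribution. In case (A) with Euclidean norms, the orthogonal group preserves both $\mathcal P$ and stationarity. Averaging over this group gives an isotropic stationary distribution. ∎

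### Proof of Theorem 3

Take independent fields $G_\nu$ and $G_\alpha$ from Theorem 2. Set $Y=G_\nu/(G_\nu+G_\alpha)$, with the value $0$ where the denominator vanishes. At each fixed site, that event has probability zero. The field $Y$ has beta marginals and inherits stationarity and, when applicable, isotropy. For $\alpha=2$, the field $U_\nu=Y^{\nu/2}$ has uniform marginals and the distribution $\mathcal C(\nu,R)$ on aligned sets.

It remains to check that the bivariate formulas of [4] hold for real parameters. Let $(a)_k$ denote the rising factorial. Comparing Laplace transforms shows that Kibble's distribution is the following mixture. Draw $k\ge0$ with probability $(1-r)^{\nu/2}(\nu/2)_k\,r^k/k!$, and then draw two independent gamma variables with shape $\nu/2+k$ and scale $1-r$.

Let $m$ be the corresponding index for $G_\alpha$. Given $(k,m)$, the two values of $Y$ are independent $\mathrm{Beta}(\nu/2+k,\alpha/2+m)$. Relative to $\mathrm{Beta}(\nu/2,\alpha/2)$, each has density

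$$
\frac{(\kappa)_{k+m}}{(\nu/2)_k(\alpha/2)_m}\,y^k(1-y)^m.
$$

Summing over $k$ and $m$ gives

$$
(1-r)^\kappa\sum_{k,m\ge0}\frac{(\kappa)_{k+m}^2}{k!\,m!\,(\nu/2)_k(\alpha/2)_m}(ryy')^k\{r(1-y)(1-y')\}^m,
$$

which is (5). Setting $\alpha=2$ and $y=u^{2/\nu}$ gives (2). ∎

### Proof of Theorem 4

Sufficiency is Theorem 3 in case (B) with $p_1=p_2=1$.

For necessity, rescale the axes so that $b_1=b_2=2$. Let $P_t$ be the semigroup of the diffusion with generator

$$
L_\nu f(x)=xf''(x)+(\nu/2-x)f'(x).
$$

The distribution $P_t(x,\cdot)$ is (4) with $q=1$, $V=1-e^{-t}$ and $\Delta=e^{-t}x$. By the proof of Lemma 1, the distributions $\mathcal G(\nu,R)$ along a monotone path made of segments parallel to the axes, parametrized by length, are those of this stationary diffusion.

*Step 1: recovering the gamma variables.* Suppose that $U$ has the stated property, and put $Y=U^{2/\nu}$. Fix a square with sides of length $t$ parallel to the axes, and with corners $\boldsymbol s_{00},\boldsymbol s_{10},\boldsymbol s_{11},\boldsymbol s_{01}$ in cyclic order.

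Any two adjacent sides form a monotone path. Along it, $Y$ has the finite-dimensional distributions of $H/(H+N)$, where $H$ and $N$ are independent stationary diffusions with generators $L_\nu$ and $L_2$. The sum $H+N$ has generator $L_{\nu+2}$ and never vanishes. By Itô's formula, the quadratic variation of the ratio has the continuous density

$$
\frac{2HN}{(H+N)^3}=\frac{2Y(1-Y)}{H+N}.
$$

For a corner $\boldsymbol s$ and a side $e$ through it, let $\lambda(\boldsymbol s,e)$ be the one-sided derivative at $\boldsymbol s$ of the quadratic variation of $Y$ along $e$. Quadratic variation is a limit in probability over dyadic partitions. Thus $\lambda(\boldsymbol s,e)$ is a measurable function of countably many values of $Y$ on $e$. Consider the variable

$$
2Y(\boldsymbol s)^2\{1-Y(\boldsymbol s)\}/\lambda(\boldsymbol s,e).
$$

When applied to $H/(H+N)$, this formula returns the value of $H$ at the corner, almost surely. Hence the two sides through $\boldsymbol s_{ij}$ give the same value, which we call $H_{ij}$. Moreover, any three consecutive variables among $H_{00},H_{10},H_{11},H_{01}$, in cyclic order, form a stationary Markov chain with kernel $P_t$.

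*Step 2: a conditional variance.* Let $f$ be a quadratic polynomial. Condition on $H_{00}=x$, put $\mu=P_{2t}f(x)$, and define

$$
A=f(H_{11})-\mu,\qquad B=P_tf(H_{10})-\mu,\qquad B'=P_tf(H_{01})-\mu.
$$

All expectations in this step are conditional. The chains $(H_{00},H_{10},H_{11})$ and $(H_{00},H_{01},H_{11})$ give $\mathrm E(A^2)=P_{2t}(f^2)(x)-\mu^2$ and

$$
\mathrm E(AB)=\mathrm E(B^2)=\mathrm E(AB')=\mathrm E(B'^2)=P_t\{(P_tf)^2\}(x)-\mu^2.
$$

The chain $(H_{10},H_{00},H_{01})$ gives $\mathrm E(BB')=0$. Therefore

$$
0\le\mathrm E(A-B-B')^2=\left[P_{2t}(f^2)-2P_t\{(P_tf)^2\}+(P_{2t}f)^2\right](x). \tag{10}
$$

This holds for almost every $x>0$. The right-hand side is a polynomial in $x$, so it is nonnegative for all $x>0$.

Write $L=L_\nu$. On polynomials of degree at most four, $P_t=e^{tL}$. In the Taylor expansion of (10) at $t=0$, the constant and linear terms vanish. The coefficient of $t^2$ is

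$$
L^2(f^2)-4L(fLf)+2(Lf)^2+2fL^2f=(2xf''+f')^2+(\nu-1+2x)f'^{\,2}.
$$

If $\nu<1$, choose $0<x<(1-\nu)/2$ and a quadratic $f$ with $f'(x)=1$ and $f''(x)=-1/(2x)$. The coefficient is then negative, which contradicts (10) for small $t$. ∎

### Proof of Corollary 1

By the Cauchy–Schwarz inequality, the square roots of the two arguments of $F_4$ in (2) have sum at most $\sqrt r<1$. The series is at least one, and it converges uniformly over $\Theta\times[0,1]^2$ for each of the two lags. Thus $\ln c_{\nu,r}(u,u')$ is jointly continuous on this compact set.

Along any row or column, $(G_\nu,G_2)$ is a stationary Markov chain with a strictly positive transition density, by Lemma 1. It is therefore ergodic. For fixed $\boldsymbol\theta$, the average of the pairwise log-densities along one row converges in $L^1$ to its expectation.

All rows have the same distribution, so the triangle inequality gives the same convergence for the average over rows. The same holds for columns. By uniform continuity, $n^{-2}pl_n$ converges in probability, uniformly on $\Theta$, to the sum of the two expected log-densities.

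By Jensen's inequality, this continuous limit is maximized exactly where both copula densities equal the true ones. Finally, for $0<r<1$,

$$
c_{\nu,r}(u,0)=(1-r)^{\nu/2+1}\,{}_2F_1\left\{\tfrac\nu2+1,\tfrac\nu2+1;1;r(1-u^{2/\nu})\right\}.
$$

As $u\to0$, the difference $c_{\nu,r}(0,0)-c_{\nu,r}(u,0)$ is asymptotic to a positive multiple of $u^{2/\nu}$. This determines $\nu$. The value $c_{\nu,r}(1,0)=(1-r)^{\nu/2+1}$ then determines $r$, and hence $b$. The limit thus has a unique maximizer, and consistency follows from uniform convergence on the compact set $\Theta$. ∎

## References

[1] T. Arak, D. Surgailis, Markov fields with polygonal realizations, *Probab. Theory Related Fields* 80 (1989) 543–579.

[2] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] R. B. Bapat, Infinite divisibility of multivariate gamma distributions and M-matrices, *Sankhyā A* 51 (1989) 73–78.

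[4] M. Bevilacqua, E. Alvarado, C. Caamaño-Carrillo, A flexible Clayton-like spatial copula with application to bounded support data, arXiv:2305.18166 (2023).

[5] M. Bevilacqua, C. Caamaño-Carrillo, C. Gaetan, On modeling positive continuous data with spatiotemporal dependence, *Environmetrics* 31 (2020) e2632.

[6] E. D. Bolker, A class of convex bodies, *Trans. Amer. Math. Soc.* 145 (1969) 323–345.

[7] P. Brändén, Solutions to two problems on permanents, *Linear Algebra Appl.* 436 (2012) 53–58.

[8] A. Bücher, N. Klein, Copulas for geostatistical data: foundations, modeling principles and statistical inference, arXiv:2607.23063 (2026).

[9] J.-P. Chilès, P. Delfiner, *Geostatistics: Modeling Spatial Uncertainty*, 2nd ed., Wiley, 2012.

[10] R. C. Griffiths, Characterization of infinitely divisible multivariate gamma distributions, *J. Multivariate Anal.* 15 (1984) 13–20.

[11] W. F. Kibble, A two-variate gamma type distribution, *Sankhyā* 5 (1941) 137–150.

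[12] A. S. Krishnamoorthy, M. Parthasarathy, A multivariate gamma-type distribution, *Ann. Math. Statist.* 22 (1951) 549–557.

[13] G. Letac, H. Massam, Existence and non-existence of the non-central Wishart distributions, arXiv:1108.2849 (2011).

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982, Section 10.3.

[15] D. K. Pickard, Unilateral Markov fields, *Adv. Appl. Probab.* 12 (1980) 655–671.

[16] C. E. Rasmussen, C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[17] T. Royen, A note on the existence of the multivariate gamma distribution, arXiv:1606.04747 (2016).

[18] A. D. Scott, A. D. Sokal, Complete monotonicity for inverse powers of some combinatorially defined polynomials, *Acta Math.* 213 (2014) 323–392.

[19] P. Switzer, A random set process in the plane with a Markovian property, *Ann. Math. Statist.* 36 (1965) 1859–1863.

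[20] M. N. M. van Lieshout, Multi-colour random fields with polygonal realisations, arXiv:1204.2664 (2012).
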